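\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Fractional pairwise log-difference estimators of the Weibull shape
detect every new-better-than-used departure from exponentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask what the fractional pairwise log-difference (FPLD)
estimators of the Weibull shape report when the lifetimes age but are not
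Weibull. We prove that, for every order $r>0$ and every new-better-than-used
(NBU) law, their limit is at least one, with equality only for the exponential
law. For $r\geqslant1$, the inequality follows from a convex ordering of
centered logarithms. For $r<1$, where the kernel is not convex, we combine the
doubling and tripling inequalities of NBU laws through a small-divisor argument.
We then show that the smallest excess of the limit over one, among NBU laws at
Kolmogorov distance at least $\varepsilon$ from the exponential family, has exact
order $\varepsilon\{\log\log(1/\varepsilon)\}^{r-1}/\log(1/\varepsilon)$.
The associated test therefore has detection boundary
$n^{-1/2}(\log n)(\log\log n)^{1-r}$.
Finally, we show that the inequality fails at every order under decreasing mean
residual life, and that the stochastic ordering behind Deshpande's ratio test
does not extend to NBU laws.
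\end{abstract}

%------------------------------------------------
\section{Introduction}
%------------------------------------------------

In reliability practice, a fitted Weibull shape above one is read as evidence of
wear-out. Since the Weibull model is seldom exact, this reading is useful only
if ageing pushes the estimator above one outside the model as well. A basic
nonparametric notion of ageing is the new-better-than-used (NBU) property, under
which the remaining life of a used item is stochastically shorter than the life
of a new one. It is weaker than increasing failure rate average (IFRA) and
stronger than its version in expectation (NBUE); see \citet{BP1975}.

For maximum likelihood, the matter is settled by a classical comparison. If
$\E[X]=1$, the limiting shape is the root of an increasing function whose value
at one is $\E[(X-1)\log(X)]-1$. This value is nonpositive for NBUE laws, because
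they precede the exponential law in the convex order \citep{BP1975}.

Explicit estimators have a different structure. \citet{VQ2026a} introduced the
fractional pairwise log-difference (FPLD) estimator $\widehat{k}_r$, based on the
average of $|\log(X_i)-\log(X_j)|^r$, and developed its asymptotic theory under
the Weibull model. The orders $r=2$ and $r=1$ give the estimators of
\citet{Menon1963} and \citet{Sadani2019}, and a Fr\'echet version appears in
\citet{VQ2026b}. The orders recommended by \citet{VQ2026a} all lie between $0.01$
and $0.51$, where the kernel is not convex.

The closest earlier work concerns tests of exponentiality. For IFRA laws, the
star order makes the absolute log-difference stochastically smaller than in the
exponential case. This is the basis of the ratio test of \citet{Deshpande1983},
and it gives $\lim\widehat{k}_r\geqslant1$ on that class at once. Tests against NBU
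alternatives go back to \citet{HP1972}; see also \citet{Kumazawa1983} and
\citet{Ahmad1994}. The inequality $\overline F(2x)\leqslant\overline F(x)^2$,
familiar from this literature, settles the order $r=1$. \citet{NV2016} built tests
on the whole law of $X_1/X_2$, which does not characterize the exponential
distribution in general. On the quantitative side, \citet{BG1984} bounded the
Kolmogorov distance from an NBUE law to the exponential family by a multiple of
the square root of a second-moment deficit. To our knowledge, neither the sign nor
the size of $\lim\widehat{k}_r-1$ on the NBU class has been studied for general
$r$.

Our aim is to determine both. The two standard comparisons just described are
unavailable: we will see that the conclusion is false for NBUE laws, and that the
stochastic ordering of absolute log-differences is false for NBU laws.

We make three contributions. First, we prove that the exponential law has the
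most dispersed logarithm in the NBU class in two senses, one adapted to convex
kernels and one to concave kernels. Together they give
$\lim\widehat{k}_r\geqslant1$ for all $r>0$. Second, we show that equality at a
single order characterizes the exponential law within the class. We find the
exact order of stability, which is linear up to logarithmic factors, and the
resulting detection boundary. Third, we give counterexamples that delimit these
results. One of them is a continuous NBU law against which Deshpande's test with
parameter $0.9$ has power tending to zero.

Section \ref{sec:model} sets up the notation, and Section \ref{sec:ineq} proves
the two dispersion inequalities. Section \ref{sec:stab} contains the main
theorem, which Section \ref{sec:test} applies to testing. The counterexamples are
in Section \ref{sec:counter}, and Section \ref{sec:concl} lists some open
questions.

%------------------------------------------------
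\section{Model and limiting shape}\label{sec:model}
%------------------------------------------------

Let $X,X_1,X_2,\ldots$ be independent, strictly positive random variables with
distribution function $F$, and put $\overline F=1-F$. Atoms are allowed. The law
$F$ is NBU if
\[
\overline F(x+y)\leqslant\overline F(x)\overline F(y),\quad x,y\geqslant0.
\]
Let $W,W_1,W_2,\ldots$ be independent standard exponential variables. We take
$X=g(W)$ and $X_i=g(W_i)$, where
\[
g(w)\coloneqq\inf\{x\geqslant0:\overline F(x)\leqslant\e^{-w}\},\quad w>0.
\]
The function $g$ is positive, nondecreasing and left-continuous. Define
\[
\ell(w)\coloneqq\log\left(\frac{g(w)}{w}\right),\quad
\delta(w)\coloneqq\ell(w/2)-\ell(w),
\]
and
\begin{equation}\label{eq:DL}
L\coloneqq\log(W_1/W_2),\quad D\coloneqq\log(X_1/X_2)=L+\ell(W_1)-\ell(W_2).
\end{equation}
The variable $L$ is standard logistic. With $c_r\coloneqq\E[|L|^r]$, the FPLD
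shape estimator of order $r>0$ is
\[
\widehat{k}_r=\left(\frac{c_r}{U_{n,r}}\right)^{1/r},\quad
U_{n,r}=\frac{1}{\binom n2}\sum_{1\leqslant i<j\leqslant n}|\log(X_i)-\log(X_j)|^r.
\]
Its population version and the corresponding deficit are
\[
k_r(F)\coloneqq\left(\frac{c_r}{\E[|D|^r]}\right)^{1/r},\quad
\Delta_r(F)\coloneqq c_r-\E[|D|^r],
\]
with $c_r/0=\infty$. We measure the departure from exponentiality by
\[
d(F)\coloneqq\inf_{\lambda>0}\,\sup_{x\geqslant0}|\overline F(x)-\e^{-x/\lambda}|.
\]
Rescaling $X$ changes none of $\delta$, $k_r$, $\Delta_r$ and $d$. We write
$a\lesssim b$ if $a\leqslant Cb$ for a constant $C$ depending at most on $r$, and
$a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{lemma}\label{lem:basic}
Let $F$ be NBU. Then $g$ is subadditive, and
\begin{align}
&\ell(v+w)\leqslant\max\{\ell(v),\ell(w)\},&&v,w>0,\label{eq:max}\\
&0\leqslant\log g(w)-\log g(v)\leqslant\log(w/v)+\log(2),&&0<v\leqslant w.
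\label{eq:growth}
\end{align}
In particular, $\ell(2w)\leqslant\ell(w)$, $\ell(3w)\leqslant\ell(w)$,
$0\leqslant\delta\leqslant\log(2)$ and $|D|\leqslant|L|+\log(2)$. Moreover,
$\widehat{k}_r\to k_r(F)$ almost surely for every $r>0$.
\end{lemma}
\begin{proof}
By right-continuity, $\overline F(g(w))\leqslant\e^{-w}$. Hence
$\overline F(g(v)+g(w))\leqslant\e^{-v-w}$, so that $g(v+w)\leqslant g(v)+g(w)$.
Dividing by $v+w$ gives \eqref{eq:max}. For $v\leqslant w$,
\[
g(v)\leqslant g(w)\leqslant\lceil w/v\rceil g(v)\leqslant(2w/v)g(v),
\]
which is \eqref{eq:growth}. The four particular cases follow directly. Since
$|D|^r$ is integrable, the last assertion follows from the strong law for
U-statistics \citep{Lee1990}.
\end{proof}

By \eqref{eq:growth}, $|\ell(w)-\ell(1)|\leqslant|\log(w)|+\log(2)$. This bound
justifies the uses of Fubini's theorem and the differentiations under the
integral sign below.

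\begin{example}\label{ex:easy}
If $F$ is IFRA, then $\ell$ is nonincreasing and \eqref{eq:DL} gives
$|D|\leqslant|L|$. For a general NBU law, the identity $|x-y|=x+y-2\min\{x,y\}$ and
the fact that $\min\{W_1,W_2\}$ has the law of $W/2$ give
\[
\Delta_1(F)=2\E[\delta(W)]\geqslant0.
\]
These are the two easy cases mentioned in the introduction.
\end{example}

%------------------------------------------------
\section{Dispersion inequalities}\label{sec:ineq}
%------------------------------------------------

\subsection{Orders at least one}

For $a\geqslant0$, define
\[
H(a)\coloneqq\E[\ell(W)]-\E[\ell(a+W)].
\]
By lack of memory,
$\operatorname{Cov}(\mathbf 1_{\{W>a\}},\ell(W))=-\e^{-a}H(a)$. Therefore, if
$\chi$ is nondecreasing and left-continuous with $\E[\chi(W)^2]<\infty$, Fubini's
theorem yields
\begin{equation}\label{eq:cov}
-\operatorname{Cov}(\chi(W),\ell(W))=\int_{(0,\infty)}\e^{-a}H(a)\dd\chi(a).
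\end{equation}

\begin{theorem}\label{thm:convex}
Let $F$ be NBU. Then $H\geqslant0$, and $\log(X)-\E[\log(X)]$ precedes
$\log(W)-\E[\log(W)]$ in the convex order. Consequently,
\begin{equation}\label{eq:Psi}
\E[\Psi(\log(X_1),\ldots,\log(X_n))]\leqslant\E[\Psi(\log(W_1),\ldots,\log(W_n))]
\end{equation}
for every convex $\Psi:\R^n\to\R$ that is invariant under a common shift of its
arguments. In particular, $k_r(F)\geqslant1$ for $r\geqslant1$.
\end{theorem}
\begin{proof}
Fix $c\in\R$. By \eqref{eq:max}, the Borel set $S=\{w>0:\ell(w)<c\}$ is closed
under addition. Consider the continuous function
\[
h(a)=\Prob(a+W\in S)=\e^a\int_a^\infty\mathbf 1_S(w)\e^{-w}\dd w.
\]
If $a\in S$, then $W\in S$ implies $a+W\in S$, so $h(a)\geqslant h(0)$. By
continuity, this inequality holds on the closure of $S\cup\{0\}$. For arbitrary
$a\geqslant0$, let $a_0$ be the largest point of that closure in $[0,a]$. Since
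$S$ does not meet $(a_0,a)$,
\[
h(a)=\e^{a-a_0}h(a_0)\geqslant h(0).
\]
As $c$ is arbitrary, $\ell(a+W)$ is stochastically smaller than $\ell(W)$. Thus
$H(a)\geqslant0$.

Let $Z_1$ and $Z_0$ be the centered versions of $\log g(W)$ and $\log(W)$, so that
$Z_1-Z_0=\ell(W)-\E[\ell(W)]$. For $t\in\R$, the event $\{Z_1>t\}$ is either empty
or of the form $\{W>a\}$. In the first case $\E[(Z_1-t)_+]=0$, and in the second
\[
\E[(Z_1-t)_+]=\E[(Z_0-t)\mathbf 1_{\{W>a\}}]-\e^{-a}H(a)\leqslant\E[(Z_0-t)_+].
\]
This is the convex order. Centering the arguments of $\Psi$ and replacing them
one at a time gives \eqref{eq:Psi}. For the last assertion, take
$\Psi(y_1,y_2)=|y_1-y_2|^r$.
\end{proof}

\begin{remark}
Theorem \ref{thm:convex} gives $\operatorname{Var}(\log(X))\leqslant\pi^2/6$ for
every NBU law. It also applies in finite samples. For $r\geqslant1$, the statistic
$1/\widehat{k}_r$ is a seminorm of the log-sample, so the exponential law
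maximizes its expectation over the NBU class for every $n\geqslant2$.
\end{remark}

\subsection{Orders below one}

The fractional orders are governed by the function
\[
M(\sigma)\coloneqq\int_0^\infty\ell(w)\e^{-w/\sigma}\dd w,\quad\sigma>0.
\]
The next lemma shows that $M$ is concave, although $\ell$ need not be monotone.

\begin{lemma}\label{lem:key}
If $F$ is NBU, then, for every $\sigma>0$,
\begin{equation}\label{eq:key}
-M''(\sigma)\geqslant\frac{1}{32}\int_0^\infty
\frac{w}{\sigma^3}\left(1+\frac w\sigma\right)\e^{-w/\sigma}\delta(w)\dd w
\geqslant0.
\end{equation}
\end{lemma}
\begin{proof}
With $\beta(w)=w^2(w-2)\e^{-w}$, differentiation gives
\begin{equation}\label{eq:Mpp}
M''(\sigma)=\frac1\sigma\int_0^\infty\beta(w/\sigma)\ell(w)\frac{\dd w}{w}.
\end{equation}
We construct nonnegative functions $A$ and $B$ such that
\begin{equation}\label{eq:decomp}
\beta(w)=B(w)-B(2w)+A(w)-A(3w).
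\end{equation}

Lemma \ref{lem:Pi} in the Appendix provides a continuous real function $\Pi$ on
$(0,\infty)$ with
\begin{equation}\label{eq:Pi}
\Pi(2w)=\Pi(w),\quad
\Pi(w)-\Pi(3w)=\sum_{j\in\mathbb Z}\beta(2^jw),\quad
|\Pi(w)|\leqslant0.002.
\end{equation}
Put
\[
A(w)=\{0.002+\Pi(w)\}\mathbf 1_{[5/2,5)}(w),\quad
\widetilde\beta(w)=\beta(w)-A(w)+A(3w).
\]
Each orbit $\{2^jw:j\in\mathbb Z\}$ meets $[5/2,5)$ exactly once. Hence
$\sum_jA(2^jw)=0.002+\Pi(w)$, and \eqref{eq:Pi} yields
$\sum_j\widetilde\beta(2^jw)=0$ for every $w$. We may therefore define
\begin{equation}\label{eq:B}
B(w)=\sum_{j\geqslant0}\widetilde\beta(2^jw)=-\sum_{j<0}\widetilde\beta(2^jw),
\end{equation}
and \eqref{eq:decomp} holds.

The functions $\widetilde\beta$ and $\beta$ differ only on
$[5/6,5/3]\cup[5/2,5]$, and there by at most $0.004$. On these two intervals we
have, respectively,
\[
|\beta|\geqslant\frac{25}{108}\,\e^{-5/3}>0.04
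\quad\text{and}\quad
|\beta|\geqslant\frac{25}{8}\,\e^{-5}>0.02.
\]
Thus $\widetilde\beta(w)$ has the sign of $w-2$, and
$|\widetilde\beta|\geqslant|\beta|/2$. For $w\geqslant3$, the first series in
\eqref{eq:B} has positive terms, so
\[
B(w)\geqslant\tfrac12\beta(w)\geqslant\tfrac18w^2(1+w)\e^{-w}.
\]
For $w<3$, the second series has negative terms, so
\[
B(w)\geqslant\tfrac12|\beta(w/2)|\geqslant\tfrac1{16}w^2\e^{-w/2}
\geqslant\tfrac1{32}w^2(1+w)\e^{-w}.
\]
The two series also show that $B(w)=O(w^2)$ at zero and that $B$ decays
exponentially at infinity. Substituting \eqref{eq:decomp} into \eqref{eq:Mpp} and
changing variables, we obtain
\[
-\sigma M''(\sigma)=\int_0^\infty B(w/\sigma)\delta(w)\frac{\dd w}{w}
+\int_0^\infty A(w/\sigma)\{\ell(w/3)-\ell(w)\}\frac{\dd w}{w}.
\]
The second integral is nonnegative by Lemma \ref{lem:basic}, and the lower bound
on $B$ gives \eqref{eq:key}.
\end{proof}

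\begin{remark}
The tripling term in \eqref{eq:decomp} cannot be omitted. Taking $A=0$ would force
$\sum_j\beta(2^jw)$ to vanish, whereas \eqref{eq:fourier} shows that its first
Fourier coefficient is small but not zero.
\end{remark}

\begin{theorem}\label{thm:concave}
Let $F$ be NBU. Then
\[
\E[\min\{|D|,t\}]\leqslant\E[\min\{|L|,t\}],\quad t>0.
\]
Consequently, $k_r(F)\geqslant1$ for $0<r<1$.
\end{theorem}
\begin{proof}
On $\{L>0\}$ we have $D\geqslant0$. The concavity of $x\mapsto\min\{x,t\}$ and
\eqref{eq:DL} give, on this event,
\[
\min\{D,t\}\leqslant\min\{L,t\}+\{\ell(W_1)-\ell(W_2)\}\mathbf 1_{\{L<t\}}.
\]
Let $p_t=1/(1+\e^t)$. Integrating out one of the two variables,
\begin{align*}
\E[\ell(W_1)\mathbf 1_{\{0<L<t\}}]
&=\int_0^\infty\ell(w)\e^{-w}\{\exp(-w\e^{-t})-\e^{-w}\}\dd w=M(1-p_t)-M(1/2),\\
\E[\ell(W_2)\mathbf 1_{\{0<L<t\}}]
&=\int_0^\infty\ell(w)\e^{-w}\{\e^{-w}-\exp(-w\e^{t})\}\dd w=M(1/2)-M(p_t).
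\end{align*}
Write $\bar\sigma=\min\{\sigma,1-\sigma\}$. By symmetry in $(W_1,W_2)$ and Taylor's
formula,
\begin{align}
\E[\min\{|L|,t\}]-\E[\min\{|D|,t\}]
&\geqslant2\{2M(1/2)-M(p_t)-M(1-p_t)\}\nonumber\\
&=2\int_0^1(\bar\sigma-p_t)_+\{-M''(\sigma)\}\dd\sigma,\label{eq:trunc}
\end{align}
which is nonnegative by Lemma \ref{lem:key}. The second assertion follows from
\begin{equation}\label{eq:power}
x^r=r(1-r)\int_0^\infty\min\{x,t\}\,t^{r-2}\dd t,
\end{equation}
which holds for $x\geqslant0$ and $0<r<1$.
\end{proof}

%------------------------------------------------
\section{Characterization and sharp stability}\label{sec:stab}
%------------------------------------------------

We compare both $d(F)$ and $\Delta_r(F)$ with weighted averages of $\delta$.

\subsection{An upper bound for the distance}

\begin{lemma}\label{lem:dist}
Let $F$ be NBU, rescaled so that $\int_0^1g(w)\dd w=1/2$. Then $\ell\leqslant0$ on
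$[1,\infty)$, and
\begin{align}
-\E[\ell(W)]&\lesssim\E[\delta(W)],\label{eq:meanell}\\
\sup_{x\geqslant0}|\overline F(x)-\e^{-x}|&\lesssim\E[(1+W)\delta(W)].
\label{eq:dist}
\end{align}
\end{lemma}
\begin{proof}
We begin with a standard averaging argument for subadditive functions. Let
$\rho(x)=2x^{-2}\int_0^xg(w)\dd w$, so that $\rho(1)=1$. Integrating
$g(x)\leqslant g(w)+g(x-w)$ over $0<w<x$ gives $g(x)\leqslant x\rho(x)$. Since
$\rho'(x)=2\{g(x)-x\rho(x)\}/x^2$ almost everywhere, $\rho$ is nonincreasing.
Therefore $g(x)\leqslant\max\{x,1\}$, and $\ell\leqslant0$ on $[1,\infty)$.

Define
\[
u(w)=w-g(w),\quad z(w)=2g(w/2)-g(w),\quad
\kappa=\int_0^2\delta(w)\dd w\leqslant\e^2\E[\delta(W)].
\]
Since $z(w)=2g(w/2)\{1-\e^{-\delta(w)}\}$,
\begin{equation}\label{eq:z}
0\leqslant z(w)\leqslant2g(w/2)\delta(w)\leqslant\max\{w,2\}\,\delta(w).
\end{equation}
A change of variables shows that
\begin{equation}\label{eq:rho}
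\rho(x/2)-\rho(x)=\frac{2}{x^2}\int_0^xz(w)\dd w.
\end{equation}

We first bound $u$ and $-\ell$ on average. Because $\int_0^1u=0$, equations
\eqref{eq:rho} and \eqref{eq:z} give
\[
\int_1^2u(w)\dd w=2\{\rho(1)-\rho(2)\}=\int_0^2z(w)\dd w\leqslant2\kappa.
\]
On $[1,2]$ we have $g\geqslant\int_0^1g=1/2$, and so
$-\ell\leqslant u/g\leqslant2u$. Let $(\xi,\zeta)$ be either $(u,z)$ or
$(-\ell,\delta)$. In both cases $\xi\geqslant0$ on $[1,\infty)$,
$\int_1^2\xi\leqslant4\kappa$, and $\xi(w)\leqslant2\xi(w/2)+\zeta(w)$ for
$w\geqslant2$. Hence
\begin{align*}
\int_2^\infty\xi(w)\e^{-w}\dd w
&\leqslant\E[\zeta(W)]+4\int_1^\infty\xi(w)\e^{-2w}\dd w\\
&\leqslant\E[\zeta(W)]+16\e^{-2}\kappa+4\e^{-2}\int_2^\infty\xi(w)\e^{-w}\dd w.
\end{align*}
The integrals are finite and $4\e^{-2}<1$, so
\begin{equation}\label{eq:xi}
\int_1^\infty\xi(w)\e^{-w}\dd w\lesssim\E[\zeta(W)]+\kappa.
\end{equation}
For $w\in[2^{-j},2^{1-j})$ with $j\geqslant1$, we have
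$-\ell(w)\leqslant-\ell(2^jw)$, and the right-hand side is nonnegative. It follows
that $\int_0^1\{-\ell(w)\}\e^{-w}\dd w\leqslant\sum_{j\geqslant1}2^{-j}\,4\kappa=4\kappa$.
Together with \eqref{eq:xi}, this proves \eqref{eq:meanell}.

We next bound $g$ from below. Put $\eta=\e^2\int_1^\infty u(w)\e^{-w}\dd w$. By
\eqref{eq:z} and \eqref{eq:xi}, $\eta\lesssim\E[(1+W)\delta(W)]$. The function $u$
is superadditive. Integrating $u(x)\leqslant u(x+w)-u(w)$ over $0<w<1$ gives, for
$x\geqslant1$,
\[
u(x)\leqslant\int_x^{x+1}u(w)\dd w\leqslant\eta\e^{x-1}.
\]
For $x<1$, we have $u(x)\leqslant u(x+1)-u(1)\leqslant u(x+1)$. Thus
$u(x)\leqslant\eta\e^x$ for all $x>0$. We claim that
\begin{equation}\label{eq:oneside}
\e^{-g(x)}-\e^{-x}\leqslant\e\,\eta,\quad x>0.
\end{equation}
This is trivial if $\eta\geqslant1$. If $\eta\e^x\leqslant1$, the left-hand side is
at most $\e^{-x}\{\exp(\eta\e^x)-1\}\leqslant(\e-1)\eta$. In the remaining case,
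$x_0=\log(1/\eta)$ lies in $(0,x)$, and
$\e^{-g(x)}\leqslant\e^{-g(x_0)}\leqslant\e^{1-x_0}=\e\,\eta$.

It remains to bound $g$ from above. Let $0<x<1$, and choose $J\geqslant1$ with
$2^Jx\in[1,2)$, so that $\rho(2^Jx)\leqslant1$. For $j\geqslant1$ and
$w\leqslant2^jx$, subadditivity and \eqref{eq:z} give
$z(w)\leqslant2^jg(x)\delta(w)$. By \eqref{eq:rho},
\[
g(x)-x\leqslant x\{\rho(x)-\rho(2^Jx)\}
\leqslant x\sum_{j=1}^J\frac{2}{(2^jx)^2}\,2^jg(x)\kappa
\leqslant\frac{2\kappa g(x)}{x}.
\]
If $x\geqslant4\kappa$, this implies $g(x)\leqslant2x$, and then
$g(x)-x\leqslant4\kappa$. Both conclusions also hold for $x\geqslant1$. If
$x<4\kappa$, then $g(x)\leqslant g(4\kappa)\leqslant8\kappa$. Hence
$\e^{-x}-\e^{-g(x)}\leqslant8\kappa$ for all $x>0$.

Combined with \eqref{eq:oneside}, this gives
$|\e^{-X}-\e^{-W}|\leqslant\max\{\e\,\eta,8\kappa\}$. Since $\e^{-W}$ is uniform on
$(0,1)$, inequality \eqref{eq:dist} follows.
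\end{proof}

\subsection{A lower bound for the deficit}

Define
\[
\omega_r(w)\coloneqq
\begin{cases}
\{1+\log(w)\}^{r-1},&w\geqslant1,\\
\{1+|\log(w)|\}^{\min\{r-1,0\}},&0<w<1.
\end{cases}
\]

\begin{proposition}\label{prop:deficit}
For every $r>0$ and every NBU law $F$,
\[
\Delta_r(F)\gtrsim\E[\omega_r(W)\delta(W)].
\]
\end{proposition}
\begin{proof}
The case $r=1$ is Example \ref{ex:easy}.

Suppose that $0<r<1$. For $t\geqslant\log(2/\bar\sigma)$ we have
$\bar\sigma-p_t\geqslant\bar\sigma/2$. Hence \eqref{eq:trunc}, \eqref{eq:power} and
\eqref{eq:key} give
\[
\Delta_r(F)\geqslant r\int_0^1\bar\sigma\{\log(2/\bar\sigma)\}^{r-1}\{-M''(\sigma)\}\dd\sigma
\geqslant\frac{r}{32}\int_0^\infty G(w)\delta(w)\dd w,
\]
where
\[
G(w)=\int_0^1\bar\sigma\{\log(2/\bar\sigma)\}^{r-1}
\frac{w}{\sigma^3}\left(1+\frac w\sigma\right)\e^{-w/\sigma}\dd\sigma.
\]
If $w\leqslant4$, we restrict this integral to $[w/16,w/8]$. There
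$\bar\sigma=\sigma\asymp w$, and the integrand is $\gtrsim\omega_r(w)/w$. If $w>4$,
we restrict it to $[1-2/w,1-1/w]$. There $\bar\sigma\asymp1/w$ and
$w/\sigma\leqslant w+4$, and the integrand is $\gtrsim w\,\omega_r(w)\e^{-w}$. In
both cases $G(w)\gtrsim\omega_r(w)\e^{-w}$, as required.

Suppose now that $r>1$. Let $\varphi(x)=|x|^r$ and, for $0\leqslant\theta\leqslant1$,
\[
Q_\theta(w)=(1-\theta)\log(w)+\theta\log g(w),\quad
\chi_\theta(w)=\E[\varphi'(Q_\theta(w)-Q_\theta(W))].
\]
The function $\chi_\theta$ is nondecreasing and left-continuous. Since $\varphi'$
is odd, $\E[\chi_\theta(W)]=0$, and the derivative of
$\E[\varphi(Q_\theta(W_1)-Q_\theta(W_2))]$ with respect to $\theta$ is
$2\E[\chi_\theta(W)\ell(W)]$. By \eqref{eq:cov},
\[
\Delta_r(F)=2\int_0^1\int_{(0,\infty)}\e^{-a}H(a)\dd\chi_\theta(a)\dd\theta.
\]
Fix $\theta\leqslant1/2$. Then $Q_\theta'(a)\geqslant1/(2a)$ almost everywhere, and
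Fatou's lemma gives
\[
\chi_\theta'(a)\geqslant\frac{r(r-1)}{2a}\,\E[|Q_\theta(a)-Q_\theta(W)|^{r-2}]
\]
for almost every $a$. We restrict the expectation to $W\in[1/4,1/2]$ if
$a\geqslant1$, and to $W\in[2,4]$ if $a<1$. On these events, \eqref{eq:growth}
gives $|Q_\theta(a)-Q_\theta(W)|\asymp1+|\log(a)|$. Since $H\geqslant0$ by Theorem
\ref{thm:convex}, and ${\rm d}\chi_\theta(a)\geqslant\chi_\theta'(a)\dd a$, we
conclude that
\begin{equation}\label{eq:nu}
\Delta_r(F)\gtrsim\int_0^\infty\e^{-a}H(a)\nu(a)\dd a,\quad
\nu(a)=\frac{\{1+|\log(a)|\}^{r-2}}{a}.
\end{equation}

Taking $\chi(w)=1-2\e^{-w}$ in \eqref{eq:cov} shows that
$\E[\delta(W)]=2\int_0^\infty\e^{-2a}H(a)\dd a$. As $\nu(a)\gtrsim\e^{-a}$,
\begin{equation}\label{eq:first}
\E[\delta(W)]\lesssim\Delta_r(F).
\end{equation}
Rescale $X$ as in Lemma \ref{lem:dist}, which does not change $H$. For
$w\geqslant2$ we have $\ell(w/2)\leqslant0$, and so $\delta(w)\leqslant-\ell(w)$. By
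\eqref{eq:meanell}, for $a\geqslant2$,
\[
\E[\delta(W)\mathbf 1_{\{W>a\}}]\leqslant\e^{-a}H(a)-\e^{-a}\E[\ell(W)]
\lesssim\e^{-a}H(a)+\e^{-a}\E[\delta(W)].
\]
We multiply by $\nu(a)$, integrate over $a\geqslant2$, and use \eqref{eq:nu} and
\eqref{eq:first}. This yields
\[
\E\left[\delta(W)\left\{1+\int_2^{\max\{W,2\}}\nu(a)\dd a\right\}\right]
\lesssim\Delta_r(F).
\]
The expression in braces is $\asymp\omega_r(W)$, which completes the proof.
\end{proof}

\subsection{The main theorem}

For small $\varepsilon>0$, put
\[
\psi_r(\varepsilon)\coloneqq
\frac{\varepsilon\,\{\log\log(1/\varepsilon)\}^{r-1}}{\log(1/\varepsilon)},\quad
\mathcal N(\varepsilon)\coloneqq\{F:F\text{ is NBU and }d(F)\geqslant\varepsilon\}.
\]

\begin{theorem}\label{thm:main}
Fix $r>0$. Every NBU law satisfies $k_r(F)\geqslant1$, with equality if and only if
$F$ is exponential. Moreover, for all sufficiently small $\varepsilon>0$,
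\begin{equation}\label{eq:main}
\inf_{F\in\mathcal N(\varepsilon)}\{k_r(F)-1\}
\asymp\inf_{F\in\mathcal N(\varepsilon)}\Delta_r(F)
\asymp\psi_r(\varepsilon).
\end{equation}
This order is attained by the law of $\min\{W,s\}$ with
$s=\log\{1/(2\varepsilon)\}$.
\end{theorem}
\begin{proof}
The inequality is contained in Theorems \ref{thm:convex} and \ref{thm:concave},
and exponential laws give equality. Conversely, if $k_r(F)=1$, then $\delta=0$
almost everywhere by Proposition \ref{prop:deficit}, and $F$ is exponential by
\eqref{eq:dist}. Since $k_r=(1-\Delta_r/c_r)^{-1/r}$, it is enough to prove
\eqref{eq:main} for $\Delta_r$.

For $T\geqslant3$ and $\e^{-T}\leqslant w\leqslant T$, we have
$1+w\lesssim T\{\log(T)\}^{1-r}\omega_r(w)$. Outside this interval we use
$\delta\leqslant\log(2)$. Then \eqref{eq:dist} and Proposition \ref{prop:deficit}
give
\[
d(F)\lesssim T\{\log(T)\}^{1-r}\Delta_r(F)+T\e^{-T}.
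\]
With $T=2\log(1/\varepsilon)$, the last term is $o(\varepsilon)$. Hence
$\Delta_r(F)\gtrsim\psi_r(\varepsilon)$ on $\mathcal N(\varepsilon)$ for small
$\varepsilon$.

For the reverse inequality, let $F_s$ be the law of $\min\{W,s\}$. It is NBU and
has an atom of mass $\e^{-s}=2\varepsilon$, so $d(F_s)\geqslant\varepsilon$. Here
$|D|\leqslant|L|$, with equality unless $\max\{W_1,W_2\}>s$. Thus
\[
\Delta_r(F_s)=2\E[(L^r-D^r)\mathbf 1_{\{W_1>\max\{W_2,s\}\}}].
\]
For large $s$, the event $\{W_2>\sqrt s\}$ contributes at most
\begin{equation}\label{eq:rem}
2\e^{-\sqrt s}\,\E[\{\log(1+W)\}^r\mathbf 1_{\{W>s\}}]
\lesssim\e^{-s-\sqrt s}\{\log(s)\}^r.
\end{equation}
On $\{W_1>s,\,W_2\leqslant\sqrt s\}$, write $W_1=s+W'$, where $W'$ is conditionally
standard exponential. Then
\[
0\leqslant L-D\leqslant W'/s,\quad
\tfrac12\log(s)\leqslant D\leqslant L\leqslant\log(s)+|\log(W_2)|+W'.
\]
By the mean value theorem, $L^r-D^r\leqslant r(W'/s)\max\{D^{r-1},L^{r-1}\}$, so this
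event contributes $\lesssim\e^{-s}\{\log(s)\}^{r-1}/s$. Therefore
$\Delta_r(F_s)\lesssim\psi_r(\varepsilon)$.
\end{proof}

\begin{remark}
Replacing $X$ by $X^{k_0}$ divides $k_r$ by $k_0>0$. Hence, if $X^{k_0}$ is NBU,
then $k_r(F)\geqslant k_0$ for every $r>0$, and equality at a single order forces
$F$ to be Weibull with shape $k_0$.
\end{remark}

%------------------------------------------------
\section{Detection boundary}\label{sec:test}
%------------------------------------------------

Fix $r>0$ and $\alpha\in(0,1)$. Under exponentiality, the law of $U_{n,r}$ is free
of the scale; let $t_n$ be its lower $\alpha$-quantile. The FPLD test rejects
exponentiality when $U_{n,r}<t_n$, that is, for large values of $\widehat{k}_r$.
For $K>0$, define
\[
\varepsilon_n\coloneqq\frac{(\log n)(\log\log n)^{1-r}}{\sqrt n},\quad
\pi_n(K)\coloneqq\inf_{F\in\mathcal N(K\varepsilon_n)}\Prob_F(U_{n,r}<t_n).
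\]

\begin{theorem}\label{thm:test}
The FPLD test is consistent against every nonexponential NBU law. Moreover,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\pi_n(K)=1,\quad
\lim_{K\to0}\limsup_{n\to\infty}\pi_n(K)\leqslant\alpha.
\]
\end{theorem}
\begin{proof}
Let $U^0$ denote $U_{n,r}$ computed from $W_1,\ldots,W_n$. By the central limit
theorem for U-statistics \citep{Lee1990}, $\sqrt n(U^0-c_r)$ is asymptotically
centered normal with variance $4\operatorname{Var}(\E[|L|^r\mid W_1])$. This
variance is positive because the conditional expectation is unbounded. In
particular, $t_n=c_r+O(n^{-1/2})$.

Under any NBU law, $\E[U_{n,r}]=c_r-\Delta_r(F)$. Hoeffding's variance bound
\citep{Lee1990} and Lemma \ref{lem:basic} give
\[
\operatorname{Var}(U_{n,r})\leqslant\frac2n\,\E[|D|^{2r}]
\leqslant\frac2n\,\E[\{|L|+\log(2)\}^{2r}].
\]
For fixed $K$, we have $\sqrt n\,\psi_r(K\varepsilon_n)\to2K$. Consistency and the
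first limit now follow from Theorem \ref{thm:main} and Chebyshev's inequality.

For the second limit, take $X_i=\min\{W_i,s\}$ with $\e^{-s}=2K\varepsilon_n$. Then
$U^0-U_{n,r}$ is nonnegative, and its mean is $\Delta_r(F_s)\leqslant CK/\sqrt n$
for large $n$, where $C$ depends only on $r$. By Markov's inequality,
\[
\pi_n(K)\leqslant\Prob\big(U^0<t_n+\sqrt{K/n}\big)+C\sqrt K.
\]
The right-hand side tends to $\alpha$ as $n\to\infty$ and then $K\to0$.
\end{proof}

\begin{remark}
Theorem \ref{thm:test} describes this particular test. Kolmogorov-type tests,
which use the whole empirical distribution function, detect distances of order
$n^{-1/2}$. Within the NBU class, retaining only the number $\widehat{k}_r$ costs
the factor $(\log n)(\log\log n)^{1-r}$.
\end{remark}

%------------------------------------------------
\section{Counterexamples}\label{sec:counter}
%------------------------------------------------

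\subsection{Ageing in mean}

A law has decreasing mean residual life (DMRL) if $\E[X-x\mid X>x]$ is
nonincreasing where it is defined. Every such law is NBUE.

\begin{proposition}\label{prop:dmrl}
For every $r>0$, there is a DMRL law with $k_r(F)<1$.
\end{proposition}
\begin{proof}
Let $X=W$ if $W\leqslant s$, and $X=s+1$ otherwise. The mean residual life equals
$1$ on $[0,s]$ and $s+1-x$ on $(s,s+1)$, so the law is DMRL. Pairs with
$\max\{W_1,W_2\}\leqslant s$ do not contribute to $\Delta_r(F)$. The contribution of
pairs with maximum above $s$ and minimum above $\sqrt s$ is bounded in absolute
value by \eqref{eq:rem}. Hence, with $f_y(x)=\{\log(x/y)\}^r$,
\[
-\e^s\Delta_r(F)=2\int_0^{\sqrt s}\{f_y(s+1)-\E[f_y(s+W)]\}\e^{-y}\dd y
+O\big(\e^{-\sqrt s}\{\log(s)\}^r\big).
\]
We have
\[
f_y''(x)=-\frac{r}{x^2}\{\log(x/y)\}^{r-2}\{\log(x/y)-r+1\}.
\]
For large $s$ and all $y\leqslant\sqrt s$, the function $f_y$ is therefore concave
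on $[s,\infty)$, and the integrand is nonnegative by Jensen's inequality. For
$y\in[1,2]$, moreover, $f_y''\leqslant-s^{-3}$ on $[s,s+1]$. Comparison with the
tangent line at $s+1$ then gives
\[
f_y(s+1)-\E[f_y(s+W)]\geqslant\frac{1}{2s^3}\,\E[(1-W)_+^2].
\]
The integral is thus $\gtrsim s^{-3}$, and $\Delta_r(F)<0$ for large $s$.
\end{proof}

\subsection{Stochastic ordering of the differences}

If $|D|$ were stochastically smaller than $|L|$, as it is for IFRA laws, we would
have $\Prob(X_1>bX_2)\leqslant1/(1+b)$ for all $b>1$.

\begin{proposition}\label{prop:ratio}
For every $b\in(1,10/9]$, there is an absolutely continuous NBU law with
$\Prob(X_1>bX_2)>1/(1+b)$.
\end{proposition}
\begin{proof}
Let $q=\e^{-\theta}$ with $\theta>0$, let $b'>b$ be irrational, and put
\[
\overline F(x)=q^{N(x)},\quad N(x)=\lfloor x\rfloor+\lfloor x/b'\rfloor.
\]
This law is NBU because the floor function is superadditive. Its atoms are the
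distinct points $x=j$ and $x=jb'$, $j\geqslant1$, with masses $(1-q)q^{N(x)-1}$.
Therefore
\[
\Prob(X_1>bX_2)=(1-q)\sum_{j\geqslant1}
\left(q^{N(j)+N(jb)-1}+q^{N(jb')+N(jbb')-1}\right).
\]
Let $\langle x\rangle$ denote the fractional part of $x$. As $b'\downarrow b$, the
two exponents converge to
\begin{align*}
2j+\lceil j/b\rceil+\lfloor jb\rfloor-3&=\frac{(1+b)^2}{b}\,j-a_j,
&a_j&=3-\langle-j/b\rangle+\langle jb\rangle,\\
j+2\lfloor jb\rfloor+\lfloor jb^2\rfloor-1&=(1+b)^2j-a_j',
&a_j'&=1+2\langle jb\rangle+\langle jb^2\rangle,
\end{align*}
and the limit passes through the sum by dominated convergence. For $m>0$ and a
bounded sequence $(a_j)$ with Ces\`aro mean $\bar a$, Abel summation gives
\[
(1-q)\sum_{j\geqslant1}q^{mj-a_j}
=\frac1m+\theta\left(\frac{\bar a-1/2}{m}-\frac12\right)+o(\theta),\quad\theta\to0.
\]
Consequently,
\begin{equation}\label{eq:lattice}
\lim_{b'\downarrow b}\Prob(X_1>bX_2)=\frac1{1+b}
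+\theta\left\{\frac{(\bar a-1/2)b+\bar a'-1/2}{(1+b)^2}-1\right\}+o(\theta).
\end{equation}

The Ces\`aro mean of $\langle jx\rangle$ is $1/2$ for irrational $x$, and
$(l-1)/(2l)$ for rational $x$ with reduced denominator $l$. A rational number in
$(1,10/9]$ has denominator at least $9$, and one in $(1,100/81]$ has denominator
at least $5$. Hence
\[
\bar a-\tfrac12\geqslant2+\tfrac49=\tfrac{22}{9},\quad
\bar a'-\tfrac12\geqslant\tfrac12+\tfrac89+\tfrac25=\tfrac{161}{90}.
\]
The concave function $22b/9+161/90-(1+b)^2$ is positive at $b=1$ and at $b=10/9$,
so the coefficient of $\theta$ in \eqref{eq:lattice} is positive. We choose $\theta$
small, and then $b'$ close to $b$.

Finally, add to $X$ an independent uniform variable on a short interval
$(0,h)$. The sum is absolutely continuous, and it is NBU because the class is
closed under convolution \citep{BP1975}. By Fatou's lemma, the strict inequality
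persists for small $h$.
\end{proof}

\begin{remark}
The test of \citet{Deshpande1983} with parameter $1/b$ rejects exponentiality
when the proportion of ordered pairs with $X_i>X_j/b$ is significantly above
$b/(1+b)$. Under the law in Proposition \ref{prop:ratio}, this proportion converges
to a smaller value. Thus, for every parameter in $[0.9,1)$, the power of that test
tends to zero at some continuous NBU law, whereas the power of every FPLD test
tends to one there.
\end{remark}

\subsection{Negative ageing}

Reversing the inequality that defines NBU gives the new-worse-than-used (NWU)
class. The mirror image of Theorem \ref{thm:main} fails at small orders.

\begin{proposition}\label{prop:nwu}
There are NWU laws $F^{(r)}$ such that $k_r(F^{(r)})\to\infty$ as $r\to0$.
\end{proposition}
\begin{proof}
Let $X=\lfloor W\rfloor+\e^{-1/r}W$. This increasing function of $W$ is
superadditive. Its generalized inverse $-\log\overline F$ is therefore subadditive,
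and $X$ is NWU. Since $\e^{-1/r}W\leqslant X\leqslant2W$, we have
$|D|\leqslant|L|+\log(2)+1/r$. On the event
$\{\lfloor W_1\rfloor=\lfloor W_2\rfloor\geqslant1\}$, which has a fixed probability
$p>0$, we have $|D|\leqslant\e^{-1/r}$. Dominated convergence gives
\[
\limsup_{r\to0}\E[|D|^r]\leqslant p\,\e^{-1}+1-p<1.
\]
Since $c_r\to1$, the assertion follows.
\end{proof}

%------------------------------------------------
\section{Concluding remarks}\label{sec:concl}
%------------------------------------------------

We have shown that the FPLD shape estimators remain meaningful outside the
Weibull model. At every order, each nonexponential NBU law produces a limit above
one, and the excess controls the Kolmogorov distance to the exponential family
up to logarithmic factors of known order. Ageing in mean does not suffice for this
conclusion. At small orders, a large limit is also compatible with negative
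ageing, so the estimate should not be read as a test of the NBU property itself.

Three questions are left unanswered. We have not identified an exact asymptotic
constant in \eqref{eq:main}. We do not know the full set of $b>1$ for which
$\Prob(X_1>bX_2)\leqslant1/(1+b)$ throughout the NBU class. Nor do we know for which
$r<1$ every NWU law satisfies $k_r(F)\leqslant1$.

\begin{thebibliography}{99}

\bibitem[Ahmad(1994)]{Ahmad1994}
Ahmad, I. A. (1994). A class of statistics useful in testing increasing failure
rate average and new better than used life distributions.
\emph{Journal of Statistical Planning and Inference}, 41, 141--149.

\bibitem[Barlow and Proschan(1975)]{BP1975}
Barlow, R. E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability
and Life Testing: Probability Models}. Holt, Rinehart and Winston, New York.

\bibitem[Brown and Ge(1984)]{BG1984}
Brown, M. and Ge, G. (1984). Exponential approximations for two classes of aging
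distributions. \emph{Annals of Probability}, 12, 869--875.

\bibitem[Deshpande(1983)]{Deshpande1983}
Deshpande, J. V. (1983). A class of tests for exponentiality against increasing
failure rate average alternatives. \emph{Biometrika}, 70, 514--518.

\bibitem[Hollander and Proschan(1972)]{HP1972}
Hollander, M. and Proschan, F. (1972). Testing whether new is better than used.
\emph{Annals of Mathematical Statistics}, 43, 1136--1146.

\bibitem[Kumazawa(1983)]{Kumazawa1983}
Kumazawa, Y. (1983). A class of test statistics for testing whether new is better
than used. \emph{Communications in Statistics: Theory and Methods}, 12, 311--321.

\bibitem[Lee(1990)]{Lee1990}
Lee, A. J. (1990). \emph{U-Statistics: Theory and Practice}. Marcel Dekker,
New York.

\bibitem[Menon(1963)]{Menon1963}
Menon, M. V. (1963). Estimation of the shape and scale parameters of the Weibull
distribution. \emph{Technometrics}, 5, 175--182.

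\bibitem[Nikitin and Volkova(2016)]{NV2016}
Nikitin, Ya. Yu. and Volkova, K. Yu. (2016). Efficiency of exponentiality tests
based on a special property of exponential distribution. arXiv:1603.02245.

\bibitem[Sadani et~al.(2019)]{Sadani2019}
Sadani, S., Abdollahnezhad, K., Teimouri, M. and Ranjbar, V. (2019). A new
estimator for Weibull distribution parameters: comprehensive comparative study
for Weibull distribution. \emph{Journal of Statistical Research of Iran}, 16,
33--57.

\bibitem[Vila and Quintino(2026a)]{VQ2026a}
Vila, R. and Quintino, F. (2026a). Jointly optimized fractional pairwise
log-difference estimators for the two-parameter Weibull distribution.
arXiv:2611.39548.

\bibitem[Vila and Quintino(2026b)]{VQ2026b}
Vila, R. and Quintino, F. (2026b). A class of closed-form estimators for the
Fr\'echet distribution based on logarithmic differences. arXiv:2612.10142.

\end{thebibliography}

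\appendix
\section{Appendix}

Here we construct the function used in Lemma \ref{lem:key}. In the variable
$\log(w)$, condition \eqref{eq:Pi} is a cohomological equation over an irrational
rotation. We solve it by Fourier series, as is standard for such equations.

\begin{lemma}\label{lem:Pi}
For $\beta(w)=w^2(w-2)\e^{-w}$, there is a continuous real function $\Pi$
satisfying \eqref{eq:Pi}.
\end{lemma}
\begin{proof}
Let $\tau=2\pi/\log(2)>9$. The function $P(w)=\sum_{j\in\mathbb Z}\beta(2^jw)$ is
smooth and periodic in $\log(w)$, with period $\log(2)$. Since
$\int_0^\infty\beta(w)w^{s-1}\dd w=s\Gamma(s+2)$, its Fourier series is
\begin{equation}\label{eq:fourier}
P(w)=\sum_{m\neq0}P_m\,w^{-{\rm i}m\tau},\quad
P_m=\frac{{\rm i}m\tau\,\Gamma(2+{\rm i}m\tau)}{\log(2)}.
\end{equation}
The identity $|\Gamma(2+{\rm i}t)|^2=(1+t^2)\pi t/\sinh(\pi t)$ gives
$t|\Gamma(2+{\rm i}t)|\leqslant3t^{5/2}\e^{-\pi t/2}$ for $t\geqslant9$. This bound is
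decreasing on $[9,\infty)$, and $\e^{-9\pi/2}<10^{-6}$. Hence
\[
|P_{\pm m}|\leqslant\frac{729}{\log(2)}\,m^{5/2}\,10^{-6m},\quad m\geqslant1.
\]

Let $l$ be the integer nearest to $m\log_2(3)$. Since $3^m$ and $2^l$ are distinct
positive integers,
\[
|m\log_2(3)-l|\geqslant\log_2(1+3^{-m})\geqslant3^{-m}.
\]
It follows that
$|1-3^{\pm{\rm i}m\tau}|=2|\sin\{\pi m\log_2(3)\}|\geqslant4\cdot3^{-m}$. The series
\[
\Pi(w)=\sum_{m\neq0}\frac{P_m}{1-3^{-{\rm i}m\tau}}\,w^{-{\rm i}m\tau}
\]
therefore converges uniformly, and it is real because the terms of indices $m$ and
$-m$ are conjugate. Term by term, $\Pi(2w)=\Pi(w)$ and $\Pi(w)-\Pi(3w)=P(w)$.
Finally,
\[
|\Pi(w)|\leqslant\frac{729}{2\log(2)}\sum_{m\geqslant1}m^{5/2}(3\cdot10^{-6})^m<0.002.
\qedhere
\]
\end{proof}

\end{document}
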